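# Minimax Adjustment for Confounding using Self-Supervised Pre-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-trained representations of images and text are widely used as controls when estimating an average treatment effect (ATE). Existing guarantees assume that the representation retains the confounding information and that the nuisance functions can be learned quickly. We derive guarantees from the pre-training objective instead. In our setting, treatment depends arbitrarily on an observed object, the outcome depends arbitrarily on a latent state behind it, and pre-training contrasts unlabeled pairs of views of such states. Consider $n$ study units, $N$ pairs, and $e^C$ candidate networks with similarity kernels of bounded trace, the best of which has excess contrastive loss $\varepsilon$. We prove that the minimax error for the ATE is, up to constant factors,

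$$
n^{-1/2}+\varepsilon^{1/4}+\min\{p,\,(pC/N)^{1/4}\},\qquad p=\min\{1,C/n\}.
$$

No smoothness, sparsity or manifold structure is assumed. For large models, $\sqrt n$-estimation needs order $Cn^2$ pairs, and fine-tuning on the raw data does not reduce this order. Just above this threshold, a convex balancing estimator is asymptotically normal. It is exactly invariant under linear reparametrizations of the representation.

## 1. Introduction

In many observational studies, treatment is chosen after looking at an image or a document. Such objects are too complex to adjust for directly, so they are replaced by features from a pre-trained network. Schulte, Rügamer and Nagler (2025) give conditions under which double machine learning (DML; Chernozhukov et al., 2018) on these features yields valid inference. They also observe that the features are identified only up to invertible linear transformations (ILTs), which makes coordinate-wise assumptions such as sparsity implausible.

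**The Role of Pre-Training.** Their guarantee has two premises. The representation must be a valid adjustment set, and both nuisance functions must be sufficiently smooth compositions on a manifold. Neither premise is derived from the way the network was trained. This leaves three questions open. Why should a network that has never seen a treatment or an outcome preserve the confounders? How well must it be trained? Can fine-tuning repair what it has missed?

**Repeated Views.** Consider a physician who chooses a therapy from an X-ray. The decision can depend on anything in the image. Recovery depends on the patient's condition, of which the image is one noisy view. Archives often hold several views of the same condition, and contrasting them is an established form of pre-training (Azizi et al., 2021). We answer the three questions in this setting.

**Problem Setup.** We observe $n$ i.i.d. copies of $(W,T,Y)$. Here $W$ is non-tabular, $T\in\{0,1\}$, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)$. The target is

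$$
\mathrm{ATE}=\theta_1-\theta_0,\qquad \theta_t=\mathbb E[Y(t)],
$$

and the nuisance functions are

$$
g_t(w)=\mathbb E[Y\mid T=t,W=w],\qquad m_t(w)=\mathbb P(T=t\mid W=w).
$$

Pre-training uses an independent sample of $N$ i.i.d. pairs $(W,W')$. The two members of a pair share a latent state $U$, which is never observed.

**Our Contributions.** Our main result, Theorem 4.3, gives the minimax error of the whole pipeline, without logarithmic gaps. Its lower bound applies to every way of pre-training, fine-tuning and estimating. We also determine the rate for frozen representations, and hence exactly when fine-tuning helps. Theorem 3.4 characterizes the representations that are valid for all studies. Theorem 5.1 gives asymptotically valid confidence intervals for arbitrary measurable propensity scores with overlap.

## 2. Related Work

Validity of a representation for adjustment was formalized by Christgau and Hansen (2024). Aradillas Fernández et al. (2026) and Thams and Lundborg (2026) treat its failure through sensitivity parameters. Freyaldenhoven (2026) derives sufficiency of text embeddings within a topic model, and Hong et al. (2026) learn proxies contrastively for proximal inference. Closest in aim is Shimizu (2026), who propagates the error of supervised pre-training into DML under a transferability condition. We study self-supervised pre-training, derive transfer from the causal structure, and prove matching lower bounds for the ATE. Eckles et al. (2020) use the same causal structure for a scalar running variable with known noise.

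On the prediction side, the link between multi-view learning and linear prediction is due to Tosh et al. (2021), and the pair kernel is studied by Johnson et al. (2023) and Zhai et al. (2024). Lin and Mei (2025) bound squared prediction error by the square root of the excess contrastive loss. The fourth root in our population bounds of Section 3 is the counterpart of their result.

Our estimators build on kernel and residual balancing (Athey et al., 2018; Hirshberg et al., 2019; Kallus, 2020; Hirshberg and Wager, 2021). That literature already gives $\sqrt n$-inference under weak conditions on the propensity score when a suitable outcome class is known. Here the class must be learned from pairs. Our term $C/n$ parallels the squared learning error that Gu et al. (2026) and Gu (2026) obtain in partially linear models. To our knowledge, the joint rate in $(n,N,C,\varepsilon)$ is new, as are the estimator and the least favorable model behind the term $(pC/N)^{1/4}$.

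## 3. Properties of Contrastive Representations

### 3.1 Latent States and Heads

All spaces are standard Borel. Write $\pi$ for the law of $U$ and $P$ for the law of $W$, and fix $\eta\in(0,1/4]$.

**Assumption 3.1.**

1. Given $U=u$, the views $W,W'$ are independent, each with density $q(\cdot,u)$ with respect to $P$.
2. $T\perp (U,Y(0),Y(1))\mid W$, and $m_0,m_1\ge\eta$.
3. $|Y(t)|\le1$ and $\mathbb E[Y(t)\mid U,W]=\mu_t(U)$ for some measurable $\mu_t$.

For a fixed law of $(U,W)$, a *study* is any treatment and outcome mechanism satisfying conditions 2 and 3. The pair $(W,W')$ has a density $k$ with respect to $P\otimes P$, and

$$
k(w,w')=\int q(w,u)q(w',u)\,d\pi(u),\qquad g_t(w)=\int q(w,u)\mu_t(u)\,d\pi(u). \tag{1}
$$

In particular, $\theta_t=\mathbb E[g_t(W)]$.

**Definition 3.2 (Head).** A *head* for an encoder $\varphi$ is a kernel $f(w,w')=\langle\Phi(w),\Phi(w')\rangle\ge0$ with $\int f(w,w')\,dP(w')=1$. Here $\Phi(w)$ is a measurable function of $\varphi(w)$ with values in a separable Hilbert space. Its *trace*, assumed finite, and its *excess loss* are

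$$
\kappa(f)=\mathbb E[f(W,W)],\qquad \mathcal E(f)=\mathbb E\Big[\log\frac{k(W,W')}{f(W,W')}\Big].
$$

The quantity $\mathcal E(f)$ is the excess InfoNCE loss (van den Oord et al., 2018) in the large-batch limit. Jensen's inequality gives $\kappa(f)\ge1$, and Pinsker's inequality gives

$$
\Delta(f):=\|k-f\|_{L_1(P\otimes P)}\le\sqrt{2\mathcal E(f)}. \tag{2}
$$

The standard example is $\exp(\langle\varphi(w),\varphi(w')\rangle/\tau)$ with unit-norm features and temperature $\tau$. A rescaling by $a(w)a(w')$, which depends only on the law of unpaired data, turns it into a head (Borwein et al., 1994). Its trace is at most $e^{4/\tau}$ in every dimension.

An ILT of the features, undone in the first layer of the head, leaves $f$ unchanged. Estimators computed from $f$ are therefore exactly ILT-invariant.

### 3.2 Validity from the Pre-Training Loss

A small loss makes all outcome regressions nearly linear in the features of the head.

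**Lemma 3.3.** *Under Assumption 3.1, for every head $f$ and each $t$ there is $\beta$ with $\|\beta\|\le1$ such that*

$$
\mathbb E|g_t(W)-\langle\beta,\Phi(W)\rangle|\le\sqrt{\Delta(f)}.
$$

All proofs are in Appendix A. For $Z=\varphi(W)$, let

$$
\mathrm{ATE}_Z=\mathbb E\big[\mathbb E[Y\mid T=1,Z]-\mathbb E[Y\mid T=0,Z]\big].
$$

**Theorem 3.4 (Validity).** *Suppose Assumption 3.1 holds.*

1. *For every head $f$ for $\varphi$ and every study, $|\mathrm{ATE}_Z-\mathrm{ATE}|\le3\,\mathcal E(f)^{1/4}/\eta$.*
2. *For every $\varepsilon\in(0,1]$ there is an example with $\mathcal E(f)\le\varepsilon$ and $|\mathrm{ATE}_Z-\mathrm{ATE}|=\varepsilon^{1/4}/8$.*
3. *$\mathrm{ATE}_Z=\mathrm{ATE}$ for all studies if and only if $k(w,w')$ is almost everywhere a function of $(\varphi(w),\varphi(w'))$.*

Thus the representations that are valid for all studies are exactly those that lose nothing on the contrastive task.

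## 4. Estimation using Contrastive Representations

### 4.1 Balancing a Frozen Head

Let $F=(f(W_i,W_j))_{i,j\le n}$. For arm $t$, put $A_i=1\{T_i=t\}$ and $\zeta_i(\gamma)=\gamma_iA_i-1$. Define

$$
\hat\gamma_t\in\operatorname*{arg\,min}_{\gamma\in[0,2/\eta]^n}J_F(\gamma),\qquad
J_F(\gamma)=\frac1n\sum_iA_i\gamma_i^2+\frac1n\zeta(\gamma)^\top F\zeta(\gamma). \tag{3}
$$

Set $\hat\theta_t=n^{-1}\sum_i\hat\gamma_{ti}A_iY_i$ and $\widehat{\mathrm{ATE}}=\hat\theta_1-\hat\theta_0$.

**Theorem 4.1.** *Under Assumption 3.1,*

$$
\mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\le8\sqrt{\frac{\kappa(f)}{\eta n}}+\frac4\eta\sqrt{\Delta(f)}.
$$

By (2), the last term is at most $5\mathcal E(f)^{1/4}/\eta$. Neither the ambient nor the intrinsic dimension appears.

### 4.2 The Minimax Rate

We now include the cost of learning the head.

**Definition 4.2.** A *model class* consists of a law $P$ and a family $\mathcal F$ of at most $e^C$ heads of trace at most $\kappa$, each with its own encoder. A data-generating process is *admissible* if it satisfies Assumption 3.1 with $W\sim P$ and $\min_{f\in\mathcal F}\mathcal E(f)\le\varepsilon$. Define

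$$
R=\sup_{(P,\mathcal F)}\ \inf_{\widehat{\mathrm{ATE}}}\ \sup_{\text{admissible}}\ \mathbb E|\widehat{\mathrm{ATE}}-\mathrm{ATE}|.
$$

The estimator may use $(P,\mathcal F)$, the $N$ pairs and the raw study data. The risk $R_{\mathrm{frozen}}$ restricts the infimum to estimators that select one member of $\mathcal F$ from the pairs and then see the study covariates only through its encoder.

For networks stored in a fixed number of bits, $C$ is at most proportional to that number. We use the convention $C/0=\infty$.

**Theorem 4.3 (Minimax rate).** *Let $n\ge2$, $N\ge0$, $C\ge4$, $\kappa\ge2$ and $\varepsilon\in[0,1]$. Put $p=\min\{1,C/n\}$ and*

$$
r=\varepsilon^{1/4}+\min\Big\{p,\Big(\frac{pC}{N}\Big)^{1/4}\Big\}.
$$

*There are an absolute constant $c>0$ and a constant $c_\eta$ depending only on $\eta$ such that*

$$
c\,\big(n^{-1/2}+r\big)\le R\le c_\eta\big(\sqrt{\kappa/n}+r\big).
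$$

*The same bounds hold for $R_{\mathrm{frozen}}$ with $p$ replaced by $1$. The estimators attaining the upper bounds do not use $\varepsilon$.*

For fixed $\kappa$, the parametric rate requires $\varepsilon\lesssim n^{-2}$. Table 1 lists the remaining requirements.

| Strategy | Error beyond $n^{-1/2}+\varepsilon^{1/4}$ | Condition for the $\sqrt n$-rate |
|---|---|---|
| From scratch ($N=0$) | $p$ | $C\lesssim\sqrt n$ |
| Frozen | $\min\{1,(C/N)^{1/4}\}$ | $N\gtrsim Cn^2$ |
| Unrestricted | $\min\{p,(pC/N)^{1/4}\}$ | $C\lesssim\sqrt n$ or $N\gtrsim Cn\min\{C,n\}$ |

*Table 1. Minimax rates and the resulting necessary and sufficient conditions.*

There are three regimes. Small models, with $C\lesssim\sqrt n$, need no pre-training. For $\sqrt n\ll C\ll n$, fine-tuning reduces the required number of pairs from $Cn^2$ to $C^2n$. For $C\ge n$, freezing is optimal, and access to the raw study data does not improve the rate.

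### 4.3 Fine-Tuning by Simultaneous Balancing

The estimator attaining $(pC/N)^{1/4}$ balances all heads at once. Let $\hat f$ minimize the empirical contrastive loss, and let $\hat F$ be its Gram matrix on the study. Each $f\in\mathcal F$ receives a tolerance determined by the roughly $C$ largest absolute row sums of $F-\hat F$. The weights minimize the largest ratio of imbalance to tolerance. Heads that agree with $\hat f$ are thus balanced tightly, and the others loosely.

One might expect the smaller product rate $\sqrt p\,(C/N)^{1/4}$. The lower bound shows why it is unattainable. A confounding feature of strength $\delta$ can be confined to a subgroup of mass about $p$, where the study cannot locate it. If an unrelated rare latent state also produces this subgroup, that state accounts for most pairs inside it. Each pair then carries information of order only $p^3\delta^4$ about the feature, while the bias is of order $p\delta$.

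## 5. Downstream Inference

The contrastive loss need not control the diagonal $f(w,w)$, which matters for the limiting distribution. We correct it by a second convex program,

$$
G\in\operatorname*{arg\,min}_{G\succeq0}\Big\{\operatorname{tr}G+2\sum_{i\ne j}|G_{ij}-F_{ij}|\Big\}, \tag{4}
$$

and use $G$ in place of $F$ in (3).

Let $\gamma_t^*$ minimize $\mathbb E[1\{T=t\}\gamma(W)^2]$ over functions with values in $[0,2/\eta]$ that satisfy $\mathbb E[1\{T=t\}\gamma(W)\mid U]=1$. This set is closed and convex and contains $1/m_t$, so the minimizer exists and is unique. Define

$$
\rho=g_1(W)-g_0(W)+T\gamma_1^*(W)\{Y-g_1(W)\}-(1-T)\gamma_0^*(W)\{Y-g_0(W)\}.
$$

**Theorem 5.1.** *Fix a process satisfying Assumption 3.1 with $\mathbb E[k(W,W)]<\infty$. Let $f_n$ be heads of trace at most $\kappa$, independent of the study, with $n\Delta(f_n)\to0$ in probability. Then the estimator defined by (3) and (4) satisfies*

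$$
\sqrt n\,(\widehat{\mathrm{ATE}}-\mathrm{ATE})\to\mathcal N(0,\sigma^2),\qquad\sigma^2=\operatorname{Var}(\rho),
$$

*and $\sigma^2$ can be estimated consistently.*

*Let $Z^*=q(W,\cdot)$. If $\mathbb E[h(Z^*)\mid U]=0$ implies $h(Z^*)=0$ for bounded $h$, then $\gamma_t^*=1/\mathbb P(T=t\mid Z^*)$.*

In the last case, $\sigma^2$ is the variance of DML with the ideal representation $Z^*$ and known nuisance functions. The condition on $f_n$ holds if $n^2\mathcal E(f_n)\to0$. By Lemma A.1, it also holds for the empirical loss minimizer when $\varepsilon+C/N=o(n^{-2})$. For $C\ge n$, this matches the threshold of Theorem 4.3.

## 6. Discussion

When the outcome depends on a latent state and pre-training contrasts views of that state, a single number controls the confounding bias of every downstream study. That number is the fourth root of the excess loss. Together with the trace of the head, it replaces the assumptions of validity, smoothness and low intrinsic dimension. The lower bound shows that this guarantee is expensive: halving the worst-case bias requires a sixteen times smaller excess loss.

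**Limitations and Future Research.** Assumption 3.1 excludes treatment decisions that use the latent state beyond what $W$ shows. We also assume that pre-training and study share a population, and that heads are normalized with respect to it. The excess loss is known only relative to the unobserved optimal loss, so it generally remains a sensitivity parameter, though one shared by all studies.

Some restriction like bounded trace is necessary, since $U=W$ gives an unrestricted model (Robins and Ritov, 1997). We do not claim that the dependence on $\kappa$ is sharp. The lower bound is a worst case over model classes, and particular classes may be easier. Finally, the estimators that improve on freezing search over all of $\mathcal F$, and we do not know whether they have efficient counterparts.

## A. Proofs and Auxiliary Results

We treat one arm at a time and write $g=g_t$ and $\theta=\theta_t$. Bold letters denote vectors of function values at $W_1,\dots,W_n$. The map $\operatorname{clip}$ projects onto $[-1,1]$, and $\lesssim$ hides constants depending only on $\eta$.

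For a matrix $M\succeq0$, let $B_M=\{M^{1/2}y:\|y\|_2\le1\}$. Its support function is $\zeta\mapsto(\zeta^\top M\zeta)^{1/2}$. Hence $M\preceq M'+M''$ implies $B_M\subseteq B_{M'}+B_{M''}$. Also, if $v=\langle\beta,\Phi\rangle$ with $\|\beta\|\le1$, then $\mathbf v\in B_F$.

All our estimators have the form

$$
\hat\theta=\frac1n\sum_i\big[\hat g(W_i)+\gamma_iA_i\{Y_i-\hat g(W_i)\}\big],
$$

where $\hat g$ is zero or is fitted on separate data, and the weights do not use $Y_1,\dots,Y_n$. Then

$$
\hat\theta-\theta=\frac1n\sum_i\{g(W_i)-\theta\}+\frac1n\sum_i\gamma_iA_i\{Y_i-g(W_i)\}+\frac1n\zeta(\gamma)^\top(\mathbf g-\hat{\mathbf g}). \tag{5}
$$

The first term has variance at most $1/n$. Given everything but these outcomes, the second is centered with variance at most $n^{-2}\sum_iA_i\gamma_i^2$.

We use four standard results. Below, $\sigma_i$ are independent uniform signs.

* **Minimax** (Sion, 1958). Minimum and supremum can be exchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine and continuous on a convex set in its second.
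* **Contraction** (Ledoux and Talagrand, 1991, Theorems 4.4 and 4.12). For 1-Lipschitz $\phi_i$ vanishing at zero, $\mathbb E\sup_{x\in S}|\sum\sigma_i\phi_i(x_i)|\le2\,\mathbb E\sup_{x\in S}|\sum\sigma_ix_i|$. The factor 2 is not needed for linear $\phi_i$.
* **Concentration** (Boucheron et al., 2013, Theorem 6.10). A convex $L$-Lipschitz function of independent variables, each in an interval of length one, exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$.
* **Aggregation** (Cesa-Bianchi and Lugosi, 2006, Section 3.3). For squared loss on $[-1,1]$, the exponentially weighted average of $M$ sequential predictors with rate $1/8$ has cumulative loss at most $8\log M$ above that of each predictor.

### A.1 Proofs of Lemma 3.3 and Theorem 3.4

For bounded $h$, the Cauchy–Schwarz inequality and conditional independence of the views give

$$
|\mathbb E[h(W)g(W)]|^2\le\mathbb E\big[\mathbb E[h(W)\mid U]^2\big]
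=\mathbb E[h(W)h(W')]\le\|\mathbb E[h(W)\Phi(W)]\|^2+\|h\|_\infty^2\Delta(f). \tag{6}
$$

Therefore

$$
\sup_{\|h\|_\infty\le1}\ \min_{\|\beta\|\le1}\mathbb E\big[h(W)\{g(W)-\langle\beta,\Phi(W)\rangle\}\big]\le\sqrt{\Delta(f)}.
$$

The unit ball is weakly compact, so exchanging supremum and minimum proves Lemma 3.3.

For part 1 of Theorem 3.4, take $h=m_t(W)/\mathbb P(T=t\mid Z)-1$. Then $|h|\le1/\eta$ and $\mathbb E[h\mid Z]=0$. Moreover,

$$
\mathbb E[\mathbb E[Y\mid T=t,Z]]-\theta=\mathbb E[hg].
$$

Since $\Phi$ is a function of $Z$, we have $\mathbb E[h\Phi]=0$. By (6) and (2), the two arms contribute at most $2(2\mathcal E(f))^{1/4}/\eta$ in total. Part 2 is proved in Section A.5.

For part 3, suppose first that $k$ is a function of the two representations. Then $\mathbb E[h(W)h(W')]=0$ for the same $h$, and the bias vanishes by (6).

Conversely, take any $|\mu|\le1$ and put $g=\mathbb E[\mu(U)\mid W]$. Consider the study

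$$
Y(1)=\mu(U),\qquad Y(0)=0,\qquad m_1=\tfrac12+\tfrac18(g-\mathbb E[g\mid Z]).
$$

Its bias is $\frac14\mathbb E(g-\mathbb E[g\mid Z])^2$. If this vanishes for every $\mu$, then $U\perp W\mid Z$. Thus $q(w,u)$ can be chosen to depend on $w$ only through $\varphi(w)$, and (1) gives the claim. ∎

### A.2 Proof of Theorem 4.1

For $\gamma_i^0=1/m_t(W_i)$, the variables $\zeta_i(\gamma^0)$ are independent and centered given the covariates, with variance at most $1/\eta$. Hence

$$
\mathbb EJ_F(\hat\gamma)\le\mathbb EJ_F(\gamma^0)\le\{1+\kappa(f)\}/\eta\le2\kappa(f)/\eta.
$$

Let $v=\langle\beta,\Phi\rangle$ be given by Lemma 3.3. For $\zeta=\zeta(\hat\gamma)$,

$$
|\zeta^\top\mathbf g|\le(\zeta^\top F\zeta)^{1/2}+\tfrac2\eta\|\mathbf g-\mathbf v\|_1.
$$

Now (5) with $\hat g=0$ yields

$$
\mathbb E|\hat\theta-\theta|\le n^{-1/2}+2\sqrt{2\kappa(f)/(\eta n)}+2\sqrt{\Delta(f)}/\eta.
$$

Adding the two arms proves the theorem. ∎

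### A.3 Auxiliary Results

Let $f^*\in\mathcal F$ satisfy $\mathcal E(f^*)\le\varepsilon$. Let $\hat f\in\mathcal F$ maximize the sum of $\log f$ over the $N$ pairs. Write $H^2(f,f')=\iint(\sqrt f-\sqrt{f'})^2\,dP\,dP$, so that $\Delta(f)\le2H(f,k)$ and $H^2(f,k)\le\mathcal E(f)$. The first lemma is a standard likelihood bound (see Zhang, 2006).

**Lemma A.1.** *We have $\mathbb EH^2(\hat f,k)\le2C/N+\varepsilon$ and $\mathbb EH^2(\hat f,f^*)\le4C/N+4\varepsilon$.*

*Proof.* Let $L_f$ be the sum of $\log(f/k)$ over the pairs. Since $\iint\sqrt{fk}\le e^{-H^2(f,k)/2}$,

$$
\mathbb E\sum_{f\in\mathcal F}\exp\{L_f/2+NH^2(f,k)/2\}\le e^C.
$$

Keep only the term $f=\hat f$. Use $L_{\hat f}\ge L_{f^*}$, Jensen's inequality and $\mathbb EL_{f^*}\ge-N\varepsilon$ to obtain the first bound. The second follows from the triangle inequality. ∎

The next lemma balances many sets at once. It treats a few coordinates in $\ell_1$ and the rest in $\ell_2$, as in Montgomery-Smith (1990).

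**Lemma A.2 (Simultaneous balancing).** *Condition on the covariates and on all separate data. Consider finitely many bounded sets $S_a\subset\mathbb R^n$, with numbers $s_a>0$ and $\ell_a\ge1$ satisfying $\sum_ae^{-\ell_a}\le1$. Suppose there are index sets $I_a$ such that*

$$
\mathbb E\sup_{x\in S_a}\Big|\sum_i\sigma_ix_i\Big|\le s_a,\qquad
\sup_{x\in S_a}\sum_{i\in I_a}|x_i|\le s_a,\qquad
\sup_{x\in S_a}\sum_{i\notin I_a}x_i^2\le\frac{s_a^2}{\ell_a}. \tag{7}
$$

*Let $\hat\gamma$ minimize*

$$
\Lambda(\gamma)=\max_a\ \sup_{x\in S_a}|\zeta(\gamma)^\top x|/s_a
$$

*over $[0,1/\eta]^n$. Then $\mathbb E\Lambda(\hat\gamma)\le6/\eta$.*

*Proof.* It suffices to bound $\mathbb E\Lambda(\gamma^0)$ for $\gamma_i^0=1/m_t(W_i)$. The variables $\xi_i=\eta\zeta_i(\gamma^0)$ are independent and centered, and each lies in an interval of length one.

The coordinates in $I_a$ contribute at most $s_a$ to $|\xi^\top x|$. The supremum over $S_a$ of the remaining contribution has mean at most $2s_a$, by symmetrization and contraction. It is a convex function of $\xi$ with Lipschitz constant $s_a/\sqrt{\ell_a}$. Thus, for $u\ge\sqrt2$,

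$$
\mathbb P\{\eta\Lambda(\gamma^0)>3+u\}\le\sum_ae^{-\ell_au^2/2}\le e^{1-u^2/2}.
$$

Integration gives $\mathbb E[\eta\Lambda(\gamma^0)]\le3+\sqrt2+1/\sqrt2<6$. ∎

**Lemma A.3 (Pilot regression).** *From $n_1$ study observations one can construct $\hat g$ with values in $[-1,1]$ such that*

$$
\mathbb E\|\hat g-g\|_{L_2(P)}^2\le\frac1\eta\Big\{2\sqrt{\kappa/n_1}+2\min_{f\in\mathcal F}\sqrt{\Delta(f)}+\frac{8\log|\mathcal F|}{n_1}\Big\}.
$$

*Proof.* For each head, run a stochastic version of the update of Kakade et al. (2011):

$$
\beta_1=0,\qquad c_i=\operatorname{clip}\langle\beta_i,\Phi\rangle,\qquad
\beta_{i+1}=\beta_i-\alpha A_i\{c_i(W_i)-Y_i\}\Phi(W_i),
$$

with $\alpha=(4\kappa n_1)^{-1/2}$. Take $v=\langle\beta,\Phi\rangle$ from Lemma 3.3. Since $|g|\le1$,

$$
(c_i-g)(\langle\beta_i,\Phi\rangle-v)\ge(c_i-g)^2-2|g-v|.
$$

Expanding the square therefore gives

$$
\mathbb E\|\beta_{i+1}-\beta\|^2\le\mathbb E\|\beta_i-\beta\|^2-2\alpha\,\mathbb E\!\int m_t(c_i-g)^2dP+4\alpha\sqrt{\Delta(f)}+4\alpha^2\kappa.
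$$

Summing over $i$,

$$
\sum_{i\le n_1}\mathbb E\!\int m_t(c_i-g)^2dP\le2\sqrt{\kappa n_1}+2n_1\sqrt{\Delta(f)}.
$$

Aggregate the predictors of the different heads with exponential weights, updating on the rounds with $A_i=1$. Taking expectations in the aggregation bound shows that the aggregated predictors satisfy the last display with an additional term $8\log|\mathcal F|$. Let $\hat g$ be their average over $i$. Jensen's inequality and $m_t\ge\eta$ finish the proof. ∎

### A.4 Proof of Theorem 4.3: Upper Bounds

The estimator zero has error at most 2. For $R_{\mathrm{frozen}}$, use it when $N\le C$. Otherwise apply Theorem 4.1 conditionally on $\hat f$, and note that Lemma A.1 gives $\mathbb E\sqrt{\Delta(\hat f)}\le\sqrt2\,(2C/N+\varepsilon)^{1/4}$.

For $R$, let $v$ be the function given by Lemma 3.3 for $f^*$, so that

$$
\mathbb E\|\mathbf g-\mathbf v\|_1\le n(2\varepsilon)^{1/4}. \tag{8}
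$$

Put $\ell=\lceil C\rceil+1$. Write $F$, $F^*$ and $\hat F$ for the Gram matrices of $f$, $f^*$ and $\hat f$. We use the weights of Lemma A.2. They are bounded by $1/\eta$, so the first two terms of (5) contribute $\lesssim n^{-1/2}$. It remains to bound the third.

**Case 1: $C/N\le p^3$.** Take $\hat g=0$. For each $f$, let

$$
d_i=\sum_j|F_{ij}-\hat F_{ij}|.
$$

Let $I_f$ index the $\ell'=\min\{\ell,n\}$ largest of these numbers, and let $D_f=\sum_{i\in I_f}d_i$. Define

$$
\begin{aligned}
S_0&=B_{\hat F}, & s_0&=1+\sqrt{\operatorname{tr}\hat F}, & \ell_0&=1,\\
S_f&=(B_F+B_{\hat F})\cap B_{\operatorname{diag}(d)}, & s_f&=s_0+\sqrt{\operatorname{tr}F}+\sqrt{D_f}, & \ell_f&=\ell,
\end{aligned}
$$

with $I_0=\emptyset$. Then $\sum_ae^{-\ell_a}\le2/e$.

We check (7). The first condition holds because $\mathbb E(\sigma^\top M\sigma)^{1/2}\le\sqrt{\operatorname{tr}M}$. Elements of $S_0$ have squared norm at most $\operatorname{tr}\hat F$. Elements of $S_f$ have the form $x_i=\sqrt{d_i}\,y_i$ with $\|y\|_2\le1$. Since $d_i\le D_f/\ell$ outside $I_f$,

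$$
\sum_{i\in I_f}|x_i|\le\sqrt{D_f},\qquad\sum_{i\notin I_f}x_i^2\le D_f/\ell.
$$

Diagonal dominance gives $F\preceq\hat F+\operatorname{diag}(d)$, and hence $B_F\subseteq S_0+S_f$. In particular $\mathbf v\in S_0+S_{f^*}$. Lemma A.2 now yields

$$
\mathbb E|\zeta(\hat\gamma)^\top\mathbf v|\le\frac6\eta\,\mathbb E[s_0+s_{f^*}]\lesssim\sqrt{n\kappa}+\sqrt{\mathbb ED_{f^*}}. \tag{9}
$$

Here $\mathbb E\operatorname{tr}\hat F\le n\kappa$ because $\hat f$ is independent of the study.

To bound $D_{f^*}$, define

$$
V=\sum_{i\ne j}\Big(\sqrt{F^*_{ij}}-\sqrt{\hat F_{ij}}\Big)^2,\qquad
L=\max_{|I|=\ell'}\sum_{i\in I}\sum_{j\ne i}F^*_{ij}.
$$

The inequality $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$ and Cauchy–Schwarz give

$$
D_{f^*}\le\operatorname{tr}F^*+\operatorname{tr}\hat F+2\sqrt{LV}+V.
$$

By Lemma A.1, $\mathbb EV\le n^2h$ with $h=4C/N+4\varepsilon$.

The integral operator with kernel $f^*$ is positive semidefinite with trace at most $\kappa$. It is a Markov operator preserving $P$, so its eigenvalues are at most one. Therefore $\iint(f^*)^2\le\kappa$. Given $W_i$, the sum $e_i=\sum_{j\ne i}(F^*_{ij}-1)$ has independent centered terms, so $\mathbb Ee_i^2\le n\kappa$. It follows that

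$$
\mathbb EL\le n\ell'+\Big(\ell'\sum_i\mathbb Ee_i^2\Big)^{1/2}\le n(2\ell'+\kappa).
$$

Using $\ell'\le3np$, we obtain

$$
\frac{\mathbb ED_{f^*}}{n^2}\le\frac{2\kappa}n+2\sqrt{(6p+\kappa/n)h}+h\le\frac{3\kappa}n+5\sqrt{ph}+2h.
$$

Since $C/N\le p\le1$ and $\varepsilon\le1$, both $\sqrt{ph}$ and $h$ are $\lesssim\sqrt{pC/N}+\sqrt\varepsilon$. Combining (5), (8) and (9),

$$
\mathbb E|\hat\theta-\theta|\lesssim\sqrt{\kappa/n}+\varepsilon^{1/4}+(pC/N)^{1/4}.
$$

This is the claimed bound, because $(pC/N)^{1/4}\le p$ in this case.

**Case 2: $C/N>p^3$.** The minimum in the definition of $r$ is now $p$. If $p=1$, use the estimator zero. Otherwise fit $\hat g$ by Lemma A.3 on $\lfloor n/2\rfloor$ observations. Apply (5) to the remaining ones, whose number we again call $n$; this affects only constants.

For $f\in\mathcal F$ and $j=1,\dots,4n$, define

$$
S_{f,j}=\{x=\operatorname{clip}(y)-\hat{\mathbf g}:\ y\in B_F,\ \|x\|_2^2\le j\ell\},
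$$

omitting empty sets. Take

$$
s_{f,j}=2\sqrt{\operatorname{tr}F}+\sqrt n+j\ell,\qquad\ell_{f,j}=j\ell,\qquad I_{f,j}=\emptyset.
$$

Then $\sum_{f,j}e^{-j\ell}\le e^{-1}/(1-e^{-2})<1$. The first condition in (7) follows from contraction, and the other two are immediate.

Let $x=\operatorname{clip}(\mathbf v)-\hat{\mathbf g}$. Since $|\operatorname{clip}(v)-g|\le\min\{2,|v-g|\}$,

$$
\|x\|_2^2\le2\|\mathbf g-\hat{\mathbf g}\|_2^2+4\|\mathbf g-\mathbf v\|_1.
$$

The vector $x$ belongs to some $S_{f^*,j}$ with $j\ell\le\|x\|_2^2+\ell$. This $j$ is fixed under the conditioning in Lemma A.2. Hence

$$
\mathbb E|\zeta(\hat\gamma)^\top(\mathbf g-\hat{\mathbf g})|
\lesssim\sqrt{n\kappa}+\ell+\mathbb E\|\mathbf g-\hat{\mathbf g}\|_2^2+\mathbb E\|\mathbf g-\mathbf v\|_1.
$$

Lemma A.3 and (8) give $\mathbb E|\hat\theta-\theta|\lesssim\sqrt{\kappa/n}+\varepsilon^{1/4}+C/n$, as required. ∎

### A.5 Proof of Theorem 4.3: Lower Bounds

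**Latent structure.** Fix $b\in(0,1/2]$, $\delta\in[0,1]$ and an integer $M\ge1$. Under $P$, let $W=(X_0,X_1,\dots,X_M)$ have independent coordinates, where $X_0\sim\operatorname{Bernoulli}(b)$ and the others are uniform signs. Let $U\in\{\star,-1,1\}$, with $\pi(\star)=b/2$ and $\pi(\pm1)=(2-b)/4$. For $j=1,\dots,M$, set

$$
q_j(w,\star)=\frac{x_0}b,\qquad q_j(w,u)=\frac{2-x_0}{2-b}(1+\delta ux_0x_j)\quad(u=\pm1).
$$

Define $q_0$ in the same way with $\delta=0$. Each $q_j$ integrates to one in either argument. By (1),

$$
k_j(w,w')=\frac{x_0x_0'}{2b}+\frac{(2-x_0)(2-x_0')}{2(2-b)}\big(1+\delta^2x_0x_0'x_jx_j'\big),
$$

and $k_0$ lacks the term in $\delta^2$. These kernels are heads for the encoders $\varphi_j=(X_0,X_j)$ and $\varphi_0=X_0$. Their traces are at most $\frac12+\frac43<2$.

The difference $k_j-k_0$ vanishes unless $x_0=x_0'=1$. On that event, $|k_j-k_0|\le\delta^2/3$ and $k_0\ge1/(2b)$. Orthogonality of the signs therefore gives, for $j,l\ge1$,

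$$
\iint\frac{k_jk_l}{k_0}=1\quad(j\ne l),\qquad\iint\frac{k_j^2}{k_0}\le1+b^3\delta^4. \tag{10}
$$

**Studies.** Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have mean $\mu_1(U)$. The process $\mathbb P_0$ uses $q_0$, $m_1=1/2$ and $\mu_1=0$, so its ATE is zero. For $j\ge1$, the process $\mathbb P_j$ uses $q_j$ and

$$
m_1(w)=\tfrac12+\tfrac14x_0x_j,\qquad\mu_1(\pm1)=\pm1,\qquad\mu_1(\star)=-\delta/2.
$$

Assumption 3.1 holds, and direct computation gives

$$
g_1(w)=\tfrac\delta2x_0\big(x_j-\tfrac12\big),\qquad m_1g_1=\tfrac{3\delta}{16}x_0x_j,\qquad\mathrm{ATE}=-\frac{b\delta}4.
$$

The likelihood ratio of one study observation under $\mathbb P_j$ relative to $\mathbb P_0$ is

$$
1+X_0X_j\psi(T,Y),\qquad\psi(T,Y)=T-\tfrac12+\tfrac{3\delta}8TY, \tag{11}
$$

and $|\psi|\le1$. Under $\mathbb P_0$, the product of two such ratios has mean one for $j\ne l$, and at most $1+b$ for $j=l$.

Let $\bar{\mathbb P}$ be the average of the laws of all observed data under $\mathbb P_1,\dots,\mathbb P_M$. By (10) and (11),

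$$
\chi^2(\bar{\mathbb P}\,\|\,\mathbb P_0)\le\frac{\exp(nb+Nb^3\delta^4)-1}M. \tag{12}
$$

Whenever the right-hand side is at most one, the total variation distance is at most $1/2$. The risks of any estimator under $\mathbb P_0$ and $\bar{\mathbb P}$ then sum to at least $b\delta/8$. Its maximal risk is thus at least $b\delta/16$.

**The pre-training term.** Take $\mathcal F=\{k_0,\dots,k_M\}$ with $M=\lfloor e^C\rfloor-1$, and

$$
b=p/4,\qquad\delta=\min\{1,(C/(4Nb^3))^{1/4}\}.
$$

All processes are admissible, even for $\varepsilon=0$. The exponent in (12) is at most $C/2$, and $e^{C/2}-1\le M$. Hence

$$
R\ge\tfrac1{64}\min\{p,(pC/N)^{1/4}\}.
$$

**The approximation term.** Take $\mathcal F=\{k_0\}$, $b=1/2$ and $\delta=\varepsilon^{1/4}$. Kullback–Leibler divergence is bounded by $\chi^2$-divergence, so (10) gives $\mathcal E(k_0)\le\varepsilon$ under every $\mathbb P_j$. Choosing $M$ large in (12) yields $R\ge\varepsilon^{1/4}/32$.

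In this example $\mathbb E[m_1g_1\mid X_0]=0$. Thus $\mathrm{ATE}_Z=0$ for $Z=X_0$, while $\mathrm{ATE}=-\varepsilon^{1/4}/8$. This proves part 2 of Theorem 3.4.

**The parametric term.** Compare $\mathbb P_0$ with the same process having $\mu_1\equiv1/(2\sqrt n)$. The $\chi^2$-divergence is at most $e^{1/4}-1<1$, so $R\ge1/(8\sqrt n)$. The three bounds together prove the lower bound for $R$.

**Frozen estimators.** The last two bounds also apply to $R_{\mathrm{frozen}}$. For the remaining term, take $\mathcal F=\{k_0,\dots,k_M\}$ with $M=\lfloor e^C\rfloor-1$, $b=1/2$ and $\delta=\min\{1,(C/N)^{1/4}\}$.

By (10), the likelihood ratio of the $N$ pairs has second moment at most $e^{C/8}$. Since $C\ge4$, we have $e^{C/8}/M\le1/25$. The laws of the pairs under $\bar{\mathbb P}$ and $\mathbb P_0$ are therefore within total variation $1/10$.

Let $\hat\jmath$ be the index selected from the pairs. By Cauchy–Schwarz,

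$$
\frac1M\sum_{j=1}^M\mathbb P_j(\hat\jmath=j)\le\frac1M\sum_{j=1}^M\sqrt{e^{C/8}\,\mathbb P_0(\hat\jmath=j)}\le\frac15.
$$

If $\hat\jmath\ne j$, the encoder discards $X_j$, and (11) averages to one. The encoded study then has the same conditional law as under $\mathbb P_0$. So the laws of everything the estimator sees are within total variation $1/10+1/5<1/2$. This gives $R_{\mathrm{frozen}}\ge\delta/32$. ∎

### A.6 Proof of Theorem 5.1

Let $\Psi=q(W,\cdot)\in L_2(\pi)$, so that $\mathbb E\|\Psi\|^2<\infty$. Put $K_{ij}=\langle\Psi_i,\Psi_j\rangle$ and $A=1\{T=t\}$. The constraint defining $\gamma^*$ is equivalent to $\mathbb E[(A\gamma(W)-1)\Psi]=0$. Let $V^*=\mathbb E[A\gamma^*(W)^2]$.

**Step 1: Recovery of the Gram matrix.** Write $\|M\|_{\mathrm{off}}=\sum_{i\ne j}|M_{ij}|$. The condition on $\Delta(f_n)$ gives $\|F-K\|_{\mathrm{off}}=o_p(n)$.

Let $\tau$ minimize $\sum_i\|\Psi_i-\Psi_{\tau(i)}\|^2$ over permutations without fixed points. The minimum is $o_p(n)$. To see this, approximate $\Psi$ in mean square by a function with finitely many values, sort the indices by that value, and use the cyclic shift. By Cauchy–Schwarz,

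$$
\sum_i|K_{ii}-K_{i\tau(i)}|=o_p(n).
$$

Put $S=\|G-K\|_{\mathrm{off}}$. Optimality in (4) and $G\succeq0$ give, respectively,

$$
\operatorname{tr}G+2S\le\operatorname{tr}K+o_p(n),\qquad
\operatorname{tr}G\ge\sum_iG_{i\tau(i)}\ge\operatorname{tr}K-S-o_p(n).
$$

Hence $S=o_p(n)$ and $\operatorname{tr}G-\sum_iG_{i\tau(i)}=o_p(n)$. Writing $G_{ij}=\langle x_i,x_j\rangle$, the last difference equals $\frac12\sum_i\|x_i-x_{\tau(i)}\|^2$. Cauchy–Schwarz then gives $\sum_i|G_{ii}-G_{i\tau(i)}|=o_p(n)$.

Altogether $\sum_{i,j}|G_{ij}-K_{ij}|=o_p(n)$. Thus $J_G-J_K=o_p(1)$ uniformly on $[0,2/\eta]^n$.

**Step 2: Upper bound on the objective.** Fix $\alpha\in(0,1)$ and $\lambda>0$. The function $\gamma^\alpha=(1-\alpha)\gamma^*+\alpha/m_t$ satisfies the constraint and has values in $[\alpha,(2-\alpha)/\eta]$. Define

$$
\Sigma=\mathbb E[A\,\Psi\otimes\Psi],\qquad\xi=n^{-1/2}\sum_i\{A_i\gamma^\alpha(W_i)-1\}\Psi_i,
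$$

and consider the weights

$$
\gamma_i=\gamma^\alpha(W_i)-n^{-1/2}\langle\Psi_i,(\Sigma+\lambda)^{-1}\xi\rangle.
$$

We have $\|\xi\|=O_p(1)$ and $\max_i\|\Psi_i\|=o_p(\sqrt n)$. The corrections are therefore uniformly $o_p(1)$, and $\gamma$ is feasible with probability tending to one. The sample version of $\Sigma$ converges in operator norm, so

$$
n^{-1/2}\sum_i\zeta_i(\gamma)\Psi_i=\lambda(\Sigma+\lambda)^{-1}\xi+o_p(1).
$$

The vector $\xi$ is centered with covariance at most $4\eta^{-3}\Sigma$. If $\lambda_j$ are the eigenvalues of $\Sigma$, then

$$
\mathbb E\|\lambda(\Sigma+\lambda)^{-1}\xi\|^2\le4\eta^{-3}\sum_j\min\{\lambda_j,\lambda\}.
$$

This tends to zero with $\lambda$, because $\Sigma$ has finite trace. Letting $n\to\infty$ and then $\alpha,\lambda\to0$, Step 1 gives

$$
J_K(\hat\gamma)\le V^*+o_p(1). \tag{13}
$$

**Step 3: Convergence of the weights.** For $\beta\in L_2(\pi)$, let $v=\langle\beta,\Psi\rangle$, and let $\gamma^\beta$ be the projection of $v$ onto $[0,2/\eta]$. Every $x$ in this interval satisfies

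$$
x^2-2xv\ge(\gamma^\beta)^2-2\gamma^\beta v+(x-\gamma^\beta)^2. \tag{14}
$$

Thus $\gamma^\beta$ minimizes $\mathbb E[A\gamma^2-2(A\gamma-1)v]$ over $[0,2/\eta]$-valued functions. Call the minimum $\mathcal D(\beta)$. This set of functions is weakly compact in $L_2(P)$, so the minimax theorem gives $\sup_\beta\mathcal D(\beta)=V^*$. Applying (14) to $\gamma^*$ gives

$$
\mathbb E[A(\gamma^*-\gamma^\beta)^2]\le V^*-\mathcal D(\beta).
$$

Now apply (14) to each $\hat\gamma_i$, multiply by $A_i$ and average. By (13), $n^{-1}\zeta(\hat\gamma)^\top\mathbf v=O_p(n^{-1/2})$. The law of large numbers and (13) then yield

$$
\frac1n\zeta(\hat\gamma)^\top K\zeta(\hat\gamma)+\frac1n\sum_iA_i\{\hat\gamma_i-\gamma^\beta(W_i)\}^2\le V^*-\mathcal D(\beta)+o_p(1).
$$

Since $V^*-\mathcal D(\beta)$ can be made arbitrarily small,

$$
\zeta(\hat\gamma)^\top K\zeta(\hat\gamma)=o_p(n),\qquad\sum_iA_i\{\hat\gamma_i-\gamma^*(W_i)\}^2=o_p(n). \tag{15}
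$$

**Step 4: Conclusion.** By (1), $\mathbf g\in B_K$. The first part of (15) makes the third term of (5) $o_p(n^{-1/2})$. The second part allows us to replace $\hat\gamma$ by $\gamma^*$ in the second term, with the same error. Therefore

$$
\widehat{\mathrm{ATE}}=\frac1n\sum_i\rho_i+o_p(n^{-1/2}).
$$

As $\rho$ is bounded with mean $\mathrm{ATE}$, the central limit theorem applies.

To estimate $\sigma^2$, fit $\hat g_0$ and $\hat g_1$ by Lemma A.3 with $\mathcal F=\{f_n\}$ on the first $\lceil\sqrt n\rceil$ observations. Form $\hat\rho_i$ from these functions and the fitted weights. All terms are bounded, so Lemma A.3 and (15) give $n^{-1}\sum_i(\hat\rho_i-\rho_i)^2=o_p(1)$. The sample variance of the $\hat\rho_i$ is thus consistent.

Finally, replacing $\gamma^*$ by $\mathbb E[\gamma^*\mid Z^*,A=1]$ preserves the constraint and does not increase the objective. By uniqueness, $\gamma^*$ is a function of $Z^*$. The constraint then reads

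$$
\mathbb E\big[\gamma^*\,\mathbb P(T=t\mid Z^*)-1\mid U\big]=0,
$$

which gives the last assertion. ∎
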